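# Robust estimators of monotone boundaries: a criterion for complete convergence, and the exact uniform error under a power tail

Claude

*Autonomous unpublished manuscript*

**Abstract**

Daouia and Simar (2005) proved, under continuity conditions, that the order-$m$ frontier estimator and its isotonized version converge completely and uniformly when $m\to\infty$ and $m=o((n/\log n)^{1/2})$. We treat every diverging order, for this estimator and for the quantile estimator of order $1-1/m$. For a bounded frontier we give a condition for complete uniform convergence that puts no upper limit on $m$ and is necessary outside a degenerate case. We also find the exponential rate of the error probabilities. When the frontier is continuously differentiable with positive partial derivatives, and the mass near it follows a power law with a constant exponent, we obtain the almost sure equivalent of the sup-norm error, constant included, simultaneously for all large $m$. A transition occurs at $m\asymp n/\log n$, where the constant is given through Lambert's function. Under the same conditions, the estimators match the free disposal hull to first order if and only if $m\log n/n\to\infty$.

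*AMS subject classification:* 62G05; 62G20; 62G35; 60F15

*Keywords:* Monotone boundary; Partial frontiers; Isotonization; Complete convergence; Erdős–Rényi laws; Large deviations

## 1. Introduction and basic notation

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a random vector $(X,Y)\in\mathbb R_+^p\times\mathbb R_+$ with support $\Psi$. Inequalities between vectors are componentwise. Write $F_X(x)=P(X\le x)$ and, when this is positive, $F(y|x)=P(Y\le y\mid X\le x)$. We wish to estimate the nondecreasing function
$$\varphi(x)=\inf\{y\ge0: F(y|x)=1\}.$$
If $X$ lists the inputs of a firm and $Y$ is its output, $\varphi$ is the production frontier.

The free disposal hull (FDH) estimator of Deprins et al. [9] is $\widehat\varphi_n(x)=\max\{Y_i:i\le n,\ X_i\le x\}$. A single outlier can move it arbitrarily. Cazals et al. [2] and Aragon et al. [1] therefore introduced, respectively,
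$$\widehat\varphi_{m,n}(x)=\int_0^\infty\big(1-\widehat F_n(y|x)^m\big)\,dy,\qquad \widehat q_{\alpha,n}(x)=\inf\{y\ge0:\widehat F_n(y|x)\ge\alpha\},$$
where $\widehat F_n(y|x)$ is the empirical version of $F(y|x)$. The population versions are $\varphi_m$ and $q_\alpha$. All estimators are set to $0$ when no $X_i\le x$.

These two estimators need not be monotone. Adapting a device of Mukerjee and Stern [14], Daouia and Simar [7] replace a function $f$ on a domain $D$ by
$$f^\#=\tfrac12(f^u+f^l),\qquad f^u(x)=\sup_{x'\in D,\,x'\le x}f(x'),\qquad f^l(x)=\inf_{x'\in D,\,x'\ge x}f(x').$$
Let $\|\cdot\|$ be the sup-norm on $D$. Their main result [7, Theorem 2.1] assumes that $D$ is compact, that $Y$ is bounded, and that $F_X$, $\varphi$ and all $\varphi_m$ are continuous on $D$. It states that
$$\|\widehat\varphi^\#_{m(n),n}-\varphi\|\le\|\widehat\varphi_{m(n),n}-\varphi\|\to0\quad\text{completely}$$
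if $m(n)\to\infty$ and $m(n)(\log n/n)^{1/2}\to0$. Complete convergence means that the probabilities of exceeding any $\varepsilon>0$ are summable. They prove the same for quantiles when $n(1-\alpha(n))\to0$, and they bound the order-$m$ error probability with an exponent of order $n/m(n)^2$.

The later theory of these estimators with a growing order is, as far as we know, pointwise. Daouia et al. [4] derive limit laws for the FDH and for extreme quantile frontiers. Daouia and Gijbels [6] and Daouia et al. [5] prove asymptotic normality of $\widehat\varphi_{m,n}(x)$ for slowly growing $m$. Uniform rates are known for other boundary estimators [10,12]. The closest sharp global result is that of Korostelev et al. [13], who find the exact minimax risk in the Hausdorff metric for $p=1$ and uniformly distributed data. None of these results gives the size of $\|\widehat\varphi^\#_{m,n}-\varphi\|$ as a function of $m$.

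We prove two theorems. Theorem 2.1 needs only a bounded frontier. It replaces the conditions of [7] by a criterion and determines the exponent of the error probability, which is of order $n$. Its proof is short, and the mere removal of the upper limit on $m$ already follows from monotonicity in $m$.

The main result is Theorem 2.3. For a smooth, strictly increasing frontier with a uniform version of the power tail condition of [4], it gives the exact first-order error for all large orders at once, and the polynomial rate of its upper deviations when $m$ is at least of order $n/\log n$.

The proof uses the method of Erdős–Rényi laws [11], in the functional form with a Poisson rate function due to Deheuvels and Mason [8]; see Varron [16] for the multivariate case. The constant for quantiles is the classical Erdős–Rényi constant for exponential sums. What we add is the reduction of the frontier error to a variational problem, uniformly in the order, and the explicit solution of that problem for the order-$m$ estimator.

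## 2. Uniform error of the monotone estimators

For real $m\ge1$, let $(\xi_m,\widehat\xi_{m,n})$ denote either $(\varphi_m,\widehat\varphi_{m,n})$ (the *order-$m$ case*) or $(q_{1-1/m},\widehat q_{1-1/m,n})$ (the *quantile case*). Put $\widehat\xi_{\infty,n}=\widehat\varphi_n$ and
$$\Delta_{m,n}=\|\widehat\xi_{m,n}-\varphi\|,\qquad \Delta^\#_{m,n}=\|\widehat\xi^\#_{m,n}-\varphi\|.$$
The mass near the frontier is measured by
$$A(x,t)=\{(x',y):x'\le x,\ y>\varphi(x)-t\},\qquad S(x,t)=P\big((X,Y)\in A(x,t)\big),$$
$$\pi(t)=\inf\{S(x,t):x\in D,\ \varphi(x)\ge t\},\qquad \inf\emptyset=1.$$
The function $\pi$ is nondecreasing. Our first assumption says, as in the frontier model of [7], that $\varphi$ bounds the support.

**(H1)** $F_X>0$ on $D$, $\nu=\sup_D\varphi<\infty$, and $y\le\varphi(x)$ whenever $(x',y)\in\Psi$ and $x'\le x\in D$.

**Theorem 2.1.** *Assume* (H1), *and let $m(n)\in[1,\infty]$.*

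(i) *If $m(n)\to\infty$, then at every continuity point $\varepsilon>0$ of $\pi$,*
$$\lim_{n\to\infty}\frac1n\log P(\Delta^\#_{m(n),n}>\varepsilon)=\lim_{n\to\infty}\frac1n\log P(\Delta_{m(n),n}>\varepsilon)=\log(1-\pi(\varepsilon)).$$

(ii) *If $m(n)\to\infty$ and $\pi(t)>0$ for all $t>0$, then $\Delta^\#_{m(n),n}\le\Delta_{m(n),n}\to0$ completely.*

(iii) *Conversely, suppose that $\Delta^\#_{m(n),n}\to0$ in probability. Then $\pi(t)>0$ for all $t>0$. If $\|\xi_m-\varphi\|>0$ for every finite $m$, then also $m(n)\to\infty$.*

The conditions of [7] imply $\pi>0$. Indeed, they give $\min_DF_X>0$ and, by Dini's theorem, $\|\varphi_m-\varphi\|\to0$. Since $\varphi(x)-\varphi_m(x)\ge t(1-S(x,t)/F_X(x))^m$ when $\varphi(x)\ge t$, the value $\pi(t)=0$ is impossible. Part (ii) therefore contains Theorems 2.1–2.3 of [7]. For quantiles it requires only $\alpha(n)\to1$.

An exact rate requires more information about $S$.

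**(H2)** $D$ is the closure of a nonempty bounded open set. On an open set $U\supset D$, the function $F_X$ is positive and continuous, and $\varphi$ is continuously differentiable with positive partial derivatives. Moreover, for some $\rho>0$ and some positive continuous function $\ell$,
$$t^{-\rho}S(x,t)\to\ell(x)\quad\text{as }t\downarrow0,\text{ uniformly on }U.$$

This is a uniform version of the condition in [4, Corollary 2.1]. The case $\rho=p+1$ corresponds to a density that jumps at the frontier, as in [15]. We shall see that (H2) implies (H1) and $\rho\ge p$. Put $\gamma=1/\rho\in(0,1]$.

Let $\psi(v)=e^{-v}$ in the order-$m$ case and $\psi(v)=1(v\le1)$ in the quantile case. Let $h(v)=v\log v-v+1$, with $h(0)=1$. For nondecreasing, locally absolutely continuous $g$ on $[0,\infty)$ with $g(0)=0$, define
$$I(g)=\int_0^\infty h(g'(u))\,du,\qquad V(g)=\int_0^\infty\psi(g(u))\,d(u^\gamma),\qquad K(z)=\sup_{I(g)\le z}V(g).$$
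The function $K$ can be computed. Let $W$ be Lambert's function [3], the inverse of $w\mapsto we^w$ on $[0,\infty)$.

**Proposition 2.2.** *Let $0<\gamma\le1$. The function $K$ is finite, continuous and strictly increasing on $[0,\infty)$. It satisfies $K(z)>z^\gamma$, and $K(z)/z^\gamma\to1$ as $z\to\infty$.*

*In the quantile case, $K(z)=u_z^\gamma$, where $u_z\ge1$ solves $u-1-\log u=z$.*

*In the order-$m$ case, $K(0)=\Gamma(1+\gamma)$. For $a>0$, put $\omega_a(s)=W(as^\gamma e^{-s})$ and*
$$B(a)=\int_0^\infty\frac{\omega_a(s)}{1+\omega_a(s)}\frac{ds}s,\qquad Z(a)=\frac\gamma2B(a)^2-\int_0^\infty\frac{\omega_a(s)^2}{1+\omega_a(s)}\frac{ds}s.$$
*Then $Z$ maps $(0,\infty)$ continuously onto itself, and*
$$K(Z(a))=\frac{\gamma B(a)e^{\gamma B(a)}}{a}.\tag{1}$$

For $z>0$ and $1\le m<\infty$, set
$$R_{m,n}(z)=\max_{x\in D}\left(\frac{F_X(x)}{m\,\ell(x)}\right)^{\gamma}K\!\left(\frac{z\,m\log n}{nF_X(x)}\right),\qquad R_{\infty,n}(z)=\left(\frac{z\log n}{n\min_D\ell}\right)^\gamma.$$

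**Theorem 2.3.** *Assume* (H2), *and let $m(n)\to\infty$. The following statements hold, and they also hold with $\Delta$ in place of $\Delta^\#$.*

(i) *Almost surely,*
$$\sup_{m(n)\le m\le\infty}\left|\frac{\Delta^\#_{m,n}}{R_{m,n}(p\gamma)}-1\right|\longrightarrow0.$$

(ii) *If $\liminf m(n)\log n/n>0$, then for every $z>p\gamma$,*
$$P\big(\Delta^\#_{m(n),n}>R_{m(n),n}(z)\big)=n^{p\gamma-z+o(1)}.$$

(iii) *If $m(n)$ is nondecreasing, then $\Delta^\#_{m(n),n}/R_{m(n),n}(p\gamma)\to1$ completely if and only if $m(n)\log n/n\to0$.*

Because (i) is uniform in $m$, it applies to any data-driven order that tends to infinity almost surely. It also shows that, under (H2), the contraction inequality $\Delta^\#\le\Delta$ of [7] is asymptotically an equality. The two ends of the range of orders are described next.

**Corollary 2.4.** *Assume* (H2), *let $m(n)\to\infty$, and put $\tau_n=m(n)\log n/n$. Almost surely,*
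$$\Delta^\#_{m(n),n}\sim\begin{cases}K(0)\,m(n)^{-\gamma}\max_D(F_X/\ell)^\gamma&\text{if }\tau_n\to0,\\[1mm] \big(p\gamma\log n/(n\min_D\ell)\big)^\gamma&\text{if }\tau_n\to\infty.\end{cases}$$
*The ratio $\Delta^\#_{m(n),n}/\|\widehat\varphi_n-\varphi\|$ is almost surely bounded as $n\to\infty$ if and only if $\liminf\tau_n>0$. It tends to $1$ almost surely if and only if $\tau_n\to\infty$.*

Thus, under (H2), every order allowed by the main theorem of [7] gives a slower rate than the FDH. On the other hand, the orders $n/\log n\ll m\ll n$ lose nothing to first order. For quantiles, these orders also give protection against outliers.

**Corollary 2.5.** *Assume* (H2) *and consider the quantile case. Let $m(n)\to\infty$ be finite, with $k_nm(n)/n\to0$. For each $n$, replace at most $k_n$ of the first $n$ observations by arbitrary points, possibly depending on the data, and let $\widetilde q^{\,\#}_n$ be the resulting isotonized estimator of order $1-1/m(n)$. Then*
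$$\|\widetilde q^{\,\#}_n-\varphi\|\sim R_{m(n),n}(p\gamma)\quad\text{almost surely.}$$
*In particular, if $k_n=o(\log n)$ and $m(n)=n/\sqrt{(k_n+1)\log n}$, this error is equivalent to that of the FDH on the uncontaminated sample.*

## 3. Lemmas and proofs

Write $N_n(A)$ for the number of the first $n$ observations in a set $A$, and $P(A)$ for the mass of $A$. Put $N_n(x,t)=N_n(A(x,t))$ and $N_n(x)=\#\{i\le n:X_i\le x\}$. All probability bounds below come from comparisons with measurable events, so they hold for inner and outer probabilities alike.

Let $\psi_m(v)=(1-v/m)_+^m$ in the order-$m$ case and $\psi_m=\psi$ in the quantile case. These functions are nonincreasing, $\psi_m\to\psi$ pointwise, and $\psi_m(v)\le\psi(v)\le e^{1-v}$. Under (H1), almost surely, for all $x\in D$ and all finite $m$,
$$\varphi(x)-\widehat\xi_{m,n}(x)=\int_0^{\varphi(x)}\psi_m\!\left(\frac{mN_n(x,t)}{N_n(x)}\right)dt,\tag{2}$$
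where $0/0=0$.

The estimator $\widehat\xi_{m,n}$ is nondecreasing in $m$, and $\widehat\xi_{m,n}\le\widehat\varphi_n\le\varphi$. The operator $\#$ preserves order and fixes nondecreasing functions. Also $f^\#\le(\varphi+f)/2$ when $f\le\varphi$. Hence
$$\widehat\xi^\#_{m,n}\le\widehat\varphi_n,\qquad \Delta^\#_{m,n}\le\Delta_{m,n}\le2\Delta^\#_{m,n},\tag{3}$$
and both errors are nonincreasing in $m$.

We first record a standard bracketing lemma. An *orthant* is a set $\{(x',y'):x'\le x,\ y'>y\}$.

**Lemma 3.1.** (a) *There is a family $\mathcal B_n$ of at most $(2(p+1)n)^{p+1}$ Borel sets such that every orthant $A$ satisfies $A^-\subset A\subset A^+$ and $P(A^+\setminus A^-)\le1/n$ for some $A^\pm\in\mathcal B_n$.*

(b) *Given $\eta,b>0$, there is $C$ such that for $n\ge2$, with probability at least $1-n^{-b}$, every orthant satisfies $|N_n(A)-nP(A)|\le\eta nP(A)+C\log n$.*

**Proof.** Let $M=(p+1)n$. For a real random variable, take the open and closed lower half-lines ending at its quantiles of orders $j/M$, $1\le j<M$, together with $\emptyset$ and $\mathbb R$. These at most $2M$ sets bracket every lower half-line to within probability $1/M$. Products over the coordinates of $(X,-Y)$ give (a).

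By Bernstein's inequality, a fixed set violates $|N_n(A)-nP(A)|\le\eta nP(A)+(1+1/\eta)s$ with probability at most $2e^{-s}$. Take for $s$ a large multiple of $\log n$, sum over $\mathcal B_n$, and apply (a). □

**Proof of Theorem 2.1.** Let $t>\varepsilon$ and $\varphi(x)\ge t$. If $N_n(x,t)=0$, then $\widehat\varphi_n(x)\le\varphi(x)-t$. By (3), for every $m$,
$$P(\Delta^\#_{m,n}>\varepsilon)\ge(1-\pi(t))^n.\tag{4}$$

Now let $0<t<\varepsilon<\nu$; for $\varepsilon\ge\nu$ the probabilities vanish. Suppose that $\Delta_{m(n),n}>\varepsilon$. By (2), some $x\in D$ with $\varphi(x)>t$ satisfies
$$\varepsilon<t+\nu\exp\{1-m(n)N_n(x,t)/n\}.$$
Hence $N_n(x,t)\le j_n:=(n/m(n))\log(e\nu/(\varepsilon-t))$. The same holds for $m(n)=\infty$, with $j_n=0$.

The inner bracket of $A(x,t)$ has mass at least $\pi(t)-1/n$ and contains at most $j_n$ observations. Markov's inequality applied to $e^{-\lambda N_n(A^-)}$ gives, for $\lambda>0$,
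$$P(\Delta_{m(n),n}>\varepsilon)\le|\mathcal B_n|\,e^{\lambda j_n}\big(1-\pi(t)+n^{-1}+e^{-\lambda}\big)^n.$$
If $m(n)\to\infty$, then $j_n=o(n)$. Letting $n\to\infty$ and then $\lambda\to\infty$, we get
$$\limsup_{n\to\infty} n^{-1}\log P(\Delta_{m(n),n}>\varepsilon)\le\log(1-\pi(t)).$$
This proves (ii). Together with (4) and $t\to\varepsilon$, it proves (i).

The first claim of (iii) follows from (4). For the second, suppose that $m(n)\le M<\infty$ along a subsequence, and pick $x$ with $\xi_{M+1}(x)<\varphi(x)$. By (2), the Glivenko–Cantelli theorem and Fatou's lemma,
$$\liminf_{n\to\infty}\big(\varphi(x)-\widehat\xi_{M,n}(x)\big)\ge\varphi(x)-\xi_{M+1}(x)>0\quad\text{a.s.}$$
By (3) and monotonicity in $m$, this contradicts convergence in probability. □

We next solve the variational problem.

**Proof of Proposition 2.2.** For $b>0$ we have $h(v)\ge1-e^{-b}-bv$. If $I(g)\le z$, integration gives
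$$g(u)\ge c(u-u_0),\qquad c=\frac{1-e^{-b}}b,\quad u_0=\frac z{1-e^{-b}}.\tag{5}$$
In particular $g(\infty)=\infty$.

In the quantile case, $V(g)=u^\gamma$ with $u=\max\{u':g(u')\le1\}$. Jensen's inequality gives $I(g)\ge uh(1/u)=u-1-\log u$. Equality holds when $g$ is linear on $[0,u]$ and has slope $1$ afterwards. All the claims follow.

Consider the order-$m$ case. Since $u^{\gamma-1}$ is nonincreasing, (5) gives $K(z)\le u_0^\gamma+\Gamma(1+\gamma)c^{-\gamma}$. The choice $g(u)=(u-z)_+$ gives $K(z)>z^\gamma$. Letting $z\to\infty$ and then $b\to\infty$ shows that $K(z)/z^\gamma\to1$. As $I(g)=0$ forces $g(u)=u$, we have $K(0)=\Gamma(1+\gamma)$.

*Construction of a maximizer.* Fix $a>0$. Write $\omega=\omega_a$, $B=B(a)$ and $\lambda=\gamma e^{\gamma B}/a$, and define
$$w(s)=-\int_s^\infty\frac{\omega(s')}{1+\omega(s')}\frac{ds'}{s'},\qquad u(s)=se^{-w(s)}.$$
Then $w$ increases from $-B$ to $0$. Differentiating these definitions and the identity $\omega e^\omega=as^\gamma e^{-s}$, we obtain
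$$\frac{d\omega}\omega=\frac{\gamma/s-1}{1+\omega}\,ds,\qquad\frac{du}u=\frac{ds}{s(1+\omega)},\qquad dw=\omega\frac{du}u,\qquad s\,dw=\gamma\,dw-d\omega.$$
So $u$ is an increasing bijection of $(0,\infty)$. Define $g_*$ by $g_*(0)=0$ and $g_*'(u(s))=e^{w(s)}$, so that $dg_*=ds/(1+\omega)$.

The functions $u^\gamma e^{-g_*}$ and $\omega$ have the same logarithmic derivative in $s$. Their ratio tends to $\lambda/\gamma$ as $s\to0$. Therefore
$$e^{-g_*(u)}\,d(u^\gamma)=\lambda\,dw,\qquad V(g_*)=\lambda B.\tag{6}$$
Since $w$ and $\omega$ decay exponentially as $s\to\infty$, two integrations by parts give
$$I(g_*)=\int h(e^w)\,du=-\int sw\,dw=-\gamma\int w\,dw+\int w\,d\omega=\frac\gamma2B^2-\int\omega\,dw=Z(a).$$
This number is positive because $g_*'<1$.

*Optimality.* Let $I(g)<\infty$ and let $G(v)$ be the length of $\{u:g(u)\le v\}$. Then $V(g)=\int_0^\infty e^{-v}G(v)^\gamma dv$. Put $G_*=g_*^{-1}$ and $\sigma(v)=g_*'(G_*(v))\in(0,1)$. By (6),
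$$\int_v^\infty\gamma e^{-v'}G_*(v')^{\gamma-1}dv'=\lambda(1-\sigma(v)).$$
Fubini's theorem then gives
$$\int_0^\infty\gamma e^{-v}G_*^{\gamma-1}G\,dv=\lambda T(g),\qquad T(g):=\int_0^\infty\big(1-\sigma(g(u))\big)\,du.$$
In particular $T(g_*)=\gamma V(g_*)/\lambda$ is finite. Concavity of $G\mapsto G^\gamma$ yields
$$V(g)\le V(g_*)+\lambda\big(T(g)-T(g_*)\big).$$
For $d\ge0$ and $\sigma>0$ we have $h(d)-d\log\sigma-(1-\sigma)=\sigma h(d/\sigma)\ge0$, with equality at $d=\sigma$. Take $d=g'(u)$ and $\sigma=\sigma(g(u))$, and integrate over $u$. This gives
$$T(g)\le I(g)+\int_0^\infty|\log\sigma(v)|\,dv.$$
Equality holds for $g_*$, so the last integral is finite. Consequently $V(g)\le V(g_*)+\lambda(I(g)-I(g_*))$. This proves (1), and also
$$K(z)\le K(Z(a))+\lambda\,(z-Z(a))\qquad(z\ge0).\tag{7}$$

*Range of $Z$.* Since $W(s)\le s$, dominated convergence shows that $Z$ is continuous, that $Z(0+)=0$, and that $B(a)/a\to\Gamma(\gamma)$ as $a\to0$. By monotone convergence, $B(a)\to\infty$ as $a\to\infty$.

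If $Z$ were bounded by $z_0$, then $\lambda B\le K(z_0)$ would force $\lambda\to0$ as $a\to\infty$. Then (7) would give $K\le K(z_0)$, contradicting $K(z)>z^\gamma$. So $Z$ is onto.

By (7), $K$ has a supporting line of positive slope at every $z>0$. It is therefore strictly increasing, and concave and continuous on $(0,\infty)$. Finally, (1) tends to $\Gamma(1+\gamma)$ as $a\to0$, which gives continuity at $0$. □

From now on we assume (H2). For $x\in D$ and small $\delta>0$, let $x_\delta=x+(\delta,\dots,\delta)$. The open set of points $(x',y)$ with $y>\varphi(x_\delta)$ and $x'$ strictly below $x_\delta$ in every coordinate is null, so it misses $\Psi$. Letting $\delta\to0$ gives (H1).

Let $|\cdot|$ be the maximum norm, $e_j$ the coordinate vectors, and $F_0=\min_DF_X$. The tail condition forces $\min_D\varphi>0$. By compactness there are $L,t_1,c_0>0$ such that, for $x\in D$,
$$\begin{aligned}&|\varphi(x)-\varphi(x')|\le L|x-x'|&&\text{if }|x-x'|\le t_1,\\&\varphi(x-Lte_j)\le\varphi(x)-t&&\text{if }0<t\le t_1,\ 1\le j\le p,\\&S(x,t)\ge c_0t^\rho&&\text{if }0<t\le\nu.\end{aligned}\tag{8}$$
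By the second line, $A(x,t)$ lies within $\{|x'-x|\le Lt\}$ up to a null set. Thus $A(x,t)$ and $A(\tilde x,t)$ are disjoint up to a null set when $|x-\tilde x|>2Lt$. Since $D$ contains of the order of $t^{-p}$ points so separated, the third line gives $\rho\ge p$.

Put $r_n=(\log n/n)^\gamma$ and
$$\kappa_x(\tau,z)=\left(\frac{F_X(x)}{\tau\ell(x)}\right)^\gamma K\!\left(\frac{z\tau}{F_X(x)}\right),\qquad\kappa_x(\infty,z)=\left(\frac z{\ell(x)}\right)^\gamma,\qquad\kappa=\max_{x\in D}\kappa_x.$$
Then $R_{m,n}(z)=r_n\kappa(m\log n/n,z)$. The substitution $\tilde g(u)=\theta g(u/\theta)$, with $\theta=\tau/F_X(x)$, multiplies $I$ by $\theta$. It shows that, for finite $\tau$,
$$\kappa_x(\tau,z)=\sup_{I(g)\le z}\int_0^\infty\psi\!\left(\frac{\tau g(\ell(x)s^\rho)}{F_X(x)}\right)ds.\tag{9}$$
By Proposition 2.2 and (9), $\kappa_x(\tau,z)$ is continuous on $U\times(0,\infty]\times(0,\infty)$, strictly increasing in $z$ and nonincreasing in $\tau$. The function $\kappa$ inherits these properties.

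The next lemma removes the random denominator in (2) and controls the isotonization.

**Lemma 3.2.** *Let $\eta\in(0,1)$ and $b>0$. There are $t_0\in(0,\min_D\varphi)$, $C>0$ and events $E_n$, with $P(E_n^c)\le n^{-b}$ for large $n$, on which the following hold for all $x\in D$, $t>0$ and finite $m$:*
$$|N_n(x,t)-nS(x,t)|\le\eta nS(x,t)+C\log n,\tag{10}$$
$$\varphi(x)-\widehat\xi_{m,n}(x)\le\int_0^\nu\psi\!\left(\frac{(1-\eta)mN_n(x,t)}{nF_X(x)}\right)dt,\tag{11}$$
$$\varphi(x)-\widehat\xi^\#_{m,n}(x)\ge\int_0^{t_0}\psi_m\!\left(\frac{(1+\eta)mN_n(x,t)}{nF_X(x)}\right)dt.\tag{12}$$

**Proof.** Apply Lemma 3.1(b) with $\eta/8$. For large $n$ it gives (10) and $|N_n(x)/(nF_X(x))-1|\le\eta/4$ on $D$. Then (11) follows from (2).

Choose $t_0\le t_1$ so small that $F_X(x')\ge(1-\eta/4)F_X(x)$ whenever $x,x'\in D$ and $|x-x'|\le Lt_0$. For $x'\in D$ with $x'\le x$, we have, as in (2),
$$\varphi(x)-\widehat\xi_{m,n}(x')=\int_0^{\varphi(x)}\psi_m\big(m\widetilde N(t)/N_n(x')\big)\,dt,$$
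where $\widetilde N(t)=\#\{i\le n:X_i\le x',\ Y_i>\varphi(x)-t\}\le N_n(x,t)$.

If $|x-x'|>Lt_0$, then $\widetilde N(t)=0$ for $t\le t_0$, by (8). Otherwise $N_n(x')\ge(1-\eta/4)^2nF_X(x)\ge nF_X(x)/(1+\eta)$. In both cases the integral is at least the right side of (12). Take the infimum over $x'$ and use $\widehat\xi^\#_{m,n}\le\widehat\xi^u_{m,n}$. □

We can now treat the orders below $n/\log n$.

**Lemma 3.3.** *Given $\varepsilon,b>0$, there are $m_0,\tau_0>0$ such that for large $n$, with probability at least $1-n^{-b}$,*
$$1-\varepsilon\le\frac{\Delta^\#_{m,n}}{R_{m,n}(p\gamma)}\le\frac{\Delta_{m,n}}{R_{m,n}(p\gamma)}\le1+\varepsilon\qquad\text{for all }m_0\le m\le\frac{\tau_0n}{\log n}.$$

**Proof.** Put $\tau=m\log n/n$, $\beta=(F_X(x)/(m\ell(x)))^\gamma$ and $\mu(u)=mS(x,\beta u^\gamma)/F_X(x)$. By (H2), $\mu(u)\to u$ as $m\to\infty$, uniformly in $x\in D$. By (8), $\mu(u)\ge c_0u/\max_D\ell$ when $\beta u^\gamma\le\nu$. Substitute $t=\beta u^\gamma$ in (11) and (12), and use (10). On $E_n$,
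$$\frac{\varphi(x)-\widehat\xi_{m,n}(x)}\beta\le\int_0^{(\nu/\beta)^\rho}\psi\Big(\big[(1-\eta)^2\mu(u)-C\tau/F_0\big]_+\Big)\,d(u^\gamma),$$
$$\frac{\varphi(x)-\widehat\xi^\#_{m,n}(x)}\beta\ge\int_0^{(t_0/\beta)^\rho}\psi_m\big((1+\eta)^2\mu(u)+2C\tau/F_0\big)\,d(u^\gamma).$$
The right sides are deterministic. Along any sequence of triples $(x,m,\tau)$ with $m\to\infty$ and $\tau\to0$, dominated convergence shows that they tend to $(1-\eta)^{-2\gamma}K(0)$ and $(1+\eta)^{-2\gamma}K(0)$, respectively. The convergence is thus uniform in $x$.

By continuity of $K$ at $0$, $R_{m,n}(p\gamma)/(K(0)\max_x\beta)\to1$ as $\tau\to0$. Choose $\eta$ small, and then $m_0$ and $\tau_0$. □

For larger orders we use the following consequence of Stirling's formula. Let $J$ be fixed. Consider $J$ independent Poisson counts, or the counts of $n$ observations in $J$ disjoint cells. Suppose their means are $(a_j+o(1))\log n$, with the $a_j$ in a compact subset of $(0,\infty)$. Uniformly over integers $0\le k_j\le M\log n$, with $M$ fixed,
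$$P(\text{the counts equal }k_1,\dots,k_J)=n^{-\sum_ja_jh(k_j/(a_j\log n))+o(1)}.\tag{13}$$
Indeed, a Poisson variable with mean $\mu$ takes the value $k$ with probability $\exp\{-\mu h(k/\mu)+O(\log(k+2))\}$. In this range the multinomial probability is $1+o(1)$ times the product of the Poisson probabilities.

**Lemma 3.4.** *For $0<\tau<\infty$, put*
$$H_n(\tau)=r_n^{-1}\sup_{x\in D}\int_0^\nu\psi\!\left(\frac{\tau N_n(x,t)}{F_X(x)\log n}\right)dt.$$
*If $z>0$ and $c>\kappa(\tau,z)$, then $P(H_n(\tau)>c)\le n^{p\gamma-z+o(1)}$.*

**Proof.** Choose $\tau'<\tau$ and $\delta>0$ with $\kappa(\tau',z)+4\delta<c$. Write $t=r_ns$ and $s_j=j\delta$.

By (8) and (10) with $\eta=1/2$, outside an event of probability $n^{-z}$ we have $N_n(x,r_ns)/\log n\ge c_0s^\rho/2-C$ for all $x\in D$ and $r_ns\le\nu$. The integrand is then at most $\exp(1+\tau C-\tau c_0s^\rho/2)$. Fix $J$ so large that the range $s>s_J$ contributes at most $\delta$ to $H_n(\tau)$.

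For $x\in D$, let $x^-$ be the largest point of the lattice $(\delta r_n/L)\mathbb Z^p$ with $x^-\le x$. There are $O(n^{p\gamma})$ such points. For large $n$, uniformly in $x\in D$, (8) and continuity give
$$A(x^-,r_ns_j)\subset A(x,r_ns_{j+1}),\qquad\frac\tau{F_X(x)}\ge\frac{\tau'}{F_X(x^-)},\qquad\kappa_{x^-}(\tau',z)\le\kappa(\tau',z)+\delta.$$

Put $u_j=\ell(x^-)s_j^\rho$. Let $g$ be the piecewise linear function with $g(0)=0$, with $g(u_j)=N_n(x^-,r_ns_j)/\log n$ for $1\le j\le J$, and with slope $1$ beyond $u_J$. By monotonicity, the contribution of $s\le s_J$ at $x$ is at most
$$2\delta+\delta\sum_{j=1}^J\psi\!\left(\frac{\tau'g(u_j)}{F_X(x^-)}\right)\le2\delta+\int_0^\infty\psi\!\left(\frac{\tau'g(\ell(x^-)s^\rho)}{F_X(x^-)}\right)ds.$$
By (9), it follows that $H_n(\tau)<c$ as soon as $I(g)\le z$ at every lattice point $x^-$.

It remains to bound $P(I(g)>z)$ at one lattice point. Let $k_j$ be the increments of $N_n(x^-,r_ns_j)$ in $j$, and put $a_j=u_j-u_{j-1}$. The $k_j$ are cell counts with means $(a_j+o(1))\log n$, and
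$$I(g)=\sum_{j=1}^Ja_jh\big(k_j/(a_j\log n)\big).$$
For large $M$, Chernoff's bound gives $P(\sum k_j>M\log n)\le n^{-z}$. There are only $O((\log n)^J)$ other values of $(k_j)$. So (13) gives $P(I(g)>z)\le n^{-z+o(1)}$, uniformly in $x^-$. A union bound completes the proof. □

The matching lower bound holds for the isotonized estimator.

**Lemma 3.5.** *Let $0<\tau\le\infty$, $z,b>0$ and $0<c<\kappa(\tau,z)$. Put $m=\tau n/\log n$. For large $n$,*
$$P(\Delta^\#_{m,n}\le cr_n)\le\exp(-n^{p\gamma-z})+n^{-b}.$$

**Proof.** First let $\tau<\infty$. By continuity there are an interior point $x_0$ of $D$, $\tau'>\tau$ and $z'<z$ with $\kappa_{x_0}(\tau',z')>c$. By (9) and approximation by Riemann sums, there are $g$ with $I(g)\le z'$ and points $s_j=j\delta$, $0\le j\le J$, such that
$$\delta\sum_{j=1}^J\psi\big(\tau'v_j/F_X(x_0)\big)>c,\qquad v_j=g(\ell(x_0)s_j^\rho).$$
Put $a_j(x)=\ell(x)(s_j^\rho-s_{j-1}^\rho)$ and
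$$\Sigma(x)=\sum_{j=1}^Ja_j(x)\,h\big((v_j-v_{j-1})/a_j(x)\big).$$
Jensen's inequality gives $\Sigma(x_0)\le z'$. Fix $z''\in(z',z)$. Choose $\eta>0$ and a closed cube $Q\subset D$ centred at $x_0$ on which
$$\Sigma(x)<z''\qquad\text{and}\qquad(1+\eta)\tau/F_X(x)\le\tau'/F_X(x_0).$$

Call $x\in Q$ *sparse* if $N_n(x,r_ns_j)\le v_j\log n$ for $1\le j\le J$. Take the event $E_n$ of Lemma 3.2, with $b+1$ in place of $b$. If $E_n$ occurs and a sparse point exists, then (12) gives, for large $n$,
$$\Delta^\#_{m,n}\ge r_n\delta\sum_{j=1}^J\psi_m\big(\tau'v_j/F_X(x_0)\big)>cr_n.$$

If $\tau=\infty$, take $J=1$ and $v_1=0$. Choose $s_1>c$, $z''<z$ and a closed cube $Q\subset D$ on which $\Sigma(x)=\ell(x)s_1^\rho<z''$. A sparse point again gives $\Delta^\#_{m,n}>cr_n$ for large $n$.

In both cases, choose $M_n\asymp r_n^{-p}$ points of $Q$ at mutual distances greater than $2Ls_Jr_n$. The corresponding sets $A(x,r_ns_J)$ are disjoint up to null sets. Let $\Pi$ be a Poisson variable with mean $n+n^{2/3}$, independent of the data. Then $P(\Pi<n)\le\exp(-n^{1/3}/4)$.

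Among the first $\Pi$ observations, the counts in disjoint sets are independent Poisson variables. By (13), for large $n$, each chosen point $x$ has probability at least $n^{-z''}$ that the increments of $N_\Pi(x,r_ns_j)$ equal $\lfloor(v_j-v_{j-1})\log n\rfloor$ for all $j$. These $M_n$ events are independent. If one of them occurs and $\Pi\ge n$, the corresponding point is sparse. Hence
$$P(\Delta^\#_{m,n}\le cr_n)\le\exp(-M_nn^{-z''})+\exp(-n^{1/3}/4)+n^{-b-1}.$$
Since $M_nn^{-z''}\ge n^{p\gamma-z}$ for large $n$, the lemma follows. □

**Proof of Theorem 2.3.** By (3), it suffices to bound $\Delta^\#$ from below and $\Delta$ from above.

(i) Fix $\tau\in(0,\infty]$ and let $m=\tau n/\log n$. Apply Lemma 3.5 with $z<p\gamma$ and $b=2$, use the Borel–Cantelli lemma, and let $z\uparrow p\gamma$. This gives
$$\liminf_{n\to\infty}\Delta^\#_{m,n}/r_n\ge\kappa(\tau,p\gamma)\quad\text{a.s.}$$

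For the upper bound let $\tau<\infty$, fix $0<\tau'<\tau$, and put $n_k=\lfloor e^{\sqrt k}\rfloor$. Then $n_{k+1}/n_k\to1$ and $\sum_kn_k^{-\varepsilon}<\infty$ for every $\varepsilon>0$. Lemma 3.4, with $z\downarrow p\gamma$, gives
$$\limsup_{k\to\infty}H_{n_k}(\tau')\le\kappa(\tau',p\gamma)\quad\text{a.s.}$$
Take $\eta$ with $(1-\eta)\tau>\tau'$, and $b=2$, in Lemma 3.2. Almost surely, $E_n$ occurs for all large $n$. For $n_k\le n\le n_{k+1}$ we have $N_n(x,t)\ge N_{n_k}(x,t)$, while $\log n/\log n_k\to1$ and $r_{n_k}/r_n\to1$. So (11) gives $\Delta_{m,n}\le r_{n_k}H_{n_k}(\tau')$ for large $k$. Letting $\tau'\uparrow\tau$, we obtain
$$\limsup_{n\to\infty}\Delta_{m,n}/r_n\le\kappa(\tau,p\gamma)\quad\text{a.s.}$$
Monotonicity in $m$ and continuity of $\kappa$ extend this bound to $\tau=\infty$.

Thus, almost surely, both normalized errors converge to $\kappa(\tau,p\gamma)$ for every positive rational $\tau$ and for $\tau=\infty$. They are monotone functions of $\tau$, and the limit is continuous and bounded away from $0$. The ratios to the limit therefore tend to $1$ uniformly on every interval $[\tau_0,\infty]$ with $\tau_0>0$. Lemma 3.3, with $b=2$, covers the remaining orders.

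(ii) It suffices to consider subsequences along which $\tau_n=m(n)\log n/n\to\tau\in(0,\infty]$. Then $R_{m(n),n}(z)/r_n\to\kappa(\tau,z)$.

Let $0<z'<z$. Choose a finite $\tau'<\tau$ and $c$ with $\kappa(\tau',z')<c<\kappa(\tau,z)$. By monotonicity in $m$ and (11), with $\eta$ small and $b=z$, we have $\Delta_{m(n),n}\le r_nH_n(\tau')$ on $E_n$ for large $n$. Lemma 3.4 then gives
$$P\big(\Delta_{m(n),n}>R_{m(n),n}(z)\big)\le n^{p\gamma-z'+o(1)}.$$

Now let $z'>z$. Choose $\tau'>\tau$ (or $\tau'=\infty$ if $\tau=\infty$) and $c$ with $\kappa(\tau,z)<c<\kappa(\tau',z')$. By monotonicity in $m$ and Lemma 3.5 with $b=z'$, for large $n$,
$$P\big(\Delta^\#_{m(n),n}>R_{m(n),n}(z)\big)\ge1-\exp(-n^{p\gamma-z'})-n^{-z'}\ge\tfrac13n^{p\gamma-z'}.$$
Let $z'\to z$ in both bounds.

(iii) If $\tau_n\to0$, Lemma 3.3 with $b=2$ gives complete convergence. Otherwise there are $\tau_0>0$ and infinitely many $n'$ with $\tau_{n'}\ge2\tau_0$. Since $m(n)$ is nondecreasing, $\tau_n\ge\tau_0$ for $n'\le n\le2n'$.

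By compactness, there is $\varepsilon>0$ with $\kappa(\tau,p\gamma+\frac12)\ge(1+\varepsilon)\kappa(\tau,p\gamma)$ for all $\tau\in[\tau_0,\infty]$. Apply (ii) to the sequence $\max\{m(n),\tau_0n/\log n\}$. For large $n'$ and $n'\le n\le2n'$, it gives
$$P\big(\Delta^\#_{m(n),n}>(1+\varepsilon)R_{m(n),n}(p\gamma)\big)\ge n^{-3/4}.$$
The sum of these probabilities diverges. □

**Proof of Corollary 2.4.** The two equivalents follow from Theorem 2.3(i) and Proposition 2.2. By the same theorem, the ratio to the FDH error is almost surely equivalent to $\kappa(\tau_n,p\gamma)/\kappa(\infty,p\gamma)$. As a function of $\tau_n$, this quantity is continuous and nonincreasing. It tends to $\infty$ at $0$ and equals $1$ at $\infty$. At every finite value it exceeds $1$, because $K(z)>z^\gamma$. □

**Proof of Corollary 2.5.** The replacement changes each count by at most $k_n=o(n)$. Almost surely, for large $n$, it therefore changes $\widehat F_n(y|x)$ by at most
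$$2k_n/N_n(x)\le d_n:=4k_n/(nF_0),$$
for all $x\in D$ and all $y$. The contaminated quantile then lies between the uncontaminated ones of orders $1-1/m(n)\mp d_n$, and isotonization preserves these inequalities. Both bounds lie below $\varphi$.

The two orders correspond to $m_\pm=m(n)/(1\mp m(n)d_n)$, and $m_\pm\sim m(n)$. Since $R_{m,n}$ is nonincreasing in $m$ and $m^\gamma R_{m,n}$ is nondecreasing in $m$, we have $R_{m_\pm,n}(p\gamma)\sim R_{m(n),n}(p\gamma)$. Theorem 2.3(i) gives the first claim.

For the stated choice of $m(n)$, both $k_nm(n)/n\to0$ and $\tau_n\to\infty$. The second claim follows from Corollary 2.4. □

## 4. Computation of the constant

In the quantile case, $K(z)$ requires the solution of one scalar equation. In the order-$m$ case, one solves $Z(a)=z$ by bisection and inserts any root in (1). Each step needs two one-dimensional integrals.

By (9), $\theta\mapsto\theta^\gamma K(c/\theta)$ is nondecreasing for each $c>0$. If $\ell$ is constant, the maximum defining $R_{m,n}$ is therefore attained where $F_X$ is largest.

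## 5. Illustration

We consider two of the models simulated in [7]. Both have $p=1$ and $\gamma=1/2$, and both satisfy (H2) on $D=[x_1,x_2]\subset(0,1)$ with $x_1<x_2$.

### 5.1. Linear boundary

Let $(X,Y)$ be uniform on $\{0\le y\le x\le1\}$. Then $F_X(x)=x^2$, and $S(x,t)=t^2$ for $t\le x$. For any $m=m(n)\to\infty$, almost surely,
$$\|\widehat\varphi^\#_{m,n}-\varphi\|\sim\frac{x_2}{\sqrt m}\,K\!\left(\frac{m\log n}{2nx_2^2}\right).$$
This is equivalent to $\Gamma(3/2)\,x_2/\sqrt m$ when $m\ll n/\log n$, and to $\sqrt{\log n/(2n)}$ when $m\gg n/\log n$. The orders covered by the main theorem of [7] give an error of larger order than $(\log n/n)^{1/4}$.

Theorem 2.1 also applies on $D=(0,1]$, where $\inf_DF_X=0$. For $0<\varepsilon<1$ and any $m(n)\to\infty$, it gives
$$P(\|\widehat\varphi^\#_{m(n),n}-\varphi\|>\varepsilon)=(1-\varepsilon^2)^{n+o(n)}.$$

### 5.2. Cobb–Douglas boundary

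Let $Y=X^{1/2}e^{-E}$, with $X$ uniform on $(0,1)$ and $E$ an independent exponential variable with mean $1/3$. Then $F_X(x)=x$, and $S(x,t)=3t^2-2t^3/\sqrt x$ for $t\le\sqrt x$. On $[x_1,x_2]$, for any $m=m(n)\to\infty$, almost surely,
$$\|\widehat\varphi^\#_{m,n}-\varphi\|\sim\sqrt{\frac{x_2}{3m}}\;K\!\left(\frac{m\log n}{2nx_2}\right).$$

## 6. Conclusions

For a bounded frontier with $\pi>0$, the robust estimators and their isotonized versions converge completely and uniformly for every diverging order. Their error probabilities have the same exponential rate as those of the FDH at every continuity point of $\pi$.

Under the stronger assumption (H2), a single formula gives the first-order uniform error for all large orders, and $n/\log n$ is the order at which the FDH rate is reached.

These results concern the first order only. They do not give a limit distribution, and Theorem 2.3 does not cover frontiers with flat parts or a tail exponent that varies with $x$.
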